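# Global Identifiability of Transformation Mixture Models with Covariates from One or Two Tests

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Without a gold standard, the accuracy of a biomarker must be learned from a mixture of subjects whose disease classes are hidden. The usual remedy is to apply at least three tests and to assume that they are independent within each class. Many studies have only one or two tests, or have tests that are not conditionally independent. Nearly all of them record covariates.

Wang and Zhou [1] studied a model with $L$ latent classes in which each test follows a linear regression, with a known error distribution, after an unknown class-specific transformation. Their main result for this model (Theorems 9 and 10 of [1]) requires three conditionally independent tests, or groups of tests, that satisfy a Kruskal rank inequality.

This paper shows that covariates can take the place of tests. If one test has normal errors, then two tests suffice, and with more covariate patterns that test suffices alone. Under explicit nondegeneracy and design conditions, the three-test inequality is replaced by

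$$k_1+\dots+k_W\ \ge\ L+\delta+1 .$$

Here $k_w$ is the Kruskal rank of the remaining tests at the $w$th covariate pattern, and $k_w=1$ if there are no other tests. The integer $\delta\le L-1$ depends only on the true transformations, and it is zero for binormal and spline models. In the model considered here, which permits detection limits, the bound is sharp for every $L\ge2$ and every $\delta$.

### 1.1 Few Tests and Unknown Transformations

At a single covariate pattern the transformation model imposes essentially no restriction, since a continuous, strictly increasing distribution function can always be transformed to the normal one. Nonparametric mixtures with one or two tests are in general not identifiable [2]. One therefore cannot identify the mixture at each pattern first and solve for the regression coefficients afterwards.

The only link between the patterns is that a class uses the same transformation at all of them. Two parameters with the same observed distribution give a system of linear relations among functions of the form $\Phi(H(t)-\mu)$. Our approach is to bound the number of such relations that can hold at once.

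### 1.2 Previous Results

Kruskal's theorem [3] was applied to nonparametric mixtures by Allman, Matias and Rhodes [4]. Lovitz and Petrov [5] weakened its rank condition, and Wang and Yuan [6] gave a refinement for nonnegative arrays. Ouyang and Xu [7] used Kruskal's theorem for categorical latent class models with covariates. In our model, such criteria would be applied to one pattern at a time, so they meet the obstacle described above.

A second line of work lets a covariate change the prevalence but not the class distributions. Hui and Walter [8] obtained identifiability for two binary tests in this way. With one outcome, this exclusion restriction gives partial identification [9], and point identification for two classes under tail conditions [10]. Results for mixtures of regressions either let the covariates act additively on the observed scale [11, 12] or use parametric components [13].

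We allow the covariates to affect both the prevalence and every test, on unknown scales, and we use only finitely many patterns. We are not aware of an earlier result that identifies this model from fewer than three tests. Our condition for matching labels across patterns is a version of Hennig's coverage condition [14]; see also [15].

The main tool is a transcendence inequality for $\Phi$. Its proof follows Ax's method of invariant differential forms [16, 17]. The use of structure equations to handle a noncommutative group is an idea found in Blázquez-Sanz, Casale, Freitag and Nagloo [18]. We claim no novelty for these methods, and we prove the case we need in full.

### 1.3 Outlines

Section 2 describes the model. Section 3 bounds the number of linear relations, first for analytic and then for continuous transformations. Section 4 proves identifiability with two tests and under the pooled rank condition, shows that the bounds are sharp, and treats other error distributions. Section 5 summarizes the results and their limits.

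## 2 Description of the Mixture Model

Let $x_1,\dots,x_W\in\mathbb R^p$, $p\ge1$, be distinct covariate patterns, written as row vectors without an intercept. Let $T$ be a continuous test measured on an open interval $I$. Let $Y$ collect all other tests. These may be of any type, may depend on one another, and may be absent. For $t\in I\cup\{\infty\}$ and measurable $E$, the model is

$$P(T\le t,\ Y\in E\mid x_w)=\sum_{d=1}^L \pi_{wd}\,F_{wd}(t)\,Q_{wd}(E), \tag{1}$$

where $F_{wd}(\infty)=1$ and, on $I$,

$$F_{wd}=\Phi(h_{wd}),\qquad h_{wd}=H_d-x_w\beta_d .$$

The prevalences $\pi_{wd}>0$ sum to one over $d$, and the $Q_{wd}$ are probability measures. Their dependence on $w$ is unrestricted. Each $H_d:I\to\mathbb R$ is continuous and strictly increasing. If $H_d$ is not onto, the remaining mass is recorded as lying below or above the detection limits. When one test has normal errors, model (8) of [1] is a special case of (1).

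Four quantities enter the results.

**Kruskal ranks.** Let $k_w$ be the largest $k\le L$ such that every $k$ of the measures $Q_{w1},\dots,Q_{wL}$ are linearly independent. Always $k_w\ge1$.

**Multiplicity.** Two functions are *shifts* of each other on an interval if their difference is constant there. Let $m$ be the largest number of the $H_d$ that are shifts of one another on a common open interval.

**Coverage.** Let $\gamma$ be the smallest number of patterns left outside a union of $m$ affine hyperplanes of $\mathbb R^p$. Then $\gamma\le W-1$, and $\gamma\ge W-mp$ for patterns in general position. When $m=1$, the inequality $\gamma>0$ says that the design matrix with an intercept has full column rank.

**Defect.** Write $H=(H_1,\dots,H_L)$. Let $r_{\rm alg}$ be the largest number of the $H_d$ that satisfy no nonzero polynomial equation on $I$. Let $r_{\rm an}$ be the least dimension of an embedded real analytic submanifold of $\mathbb R^L$ that contains $H(J)$ for some nonempty open interval $J\subset I$. Put

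$$\delta=r_{\rm alg}-r_{\rm an}.$$

Clearly $\delta\le L-1$, and Lemma 2 below shows that $\delta\ge0$.

The defect is zero when $r_{\rm alg}=1$. This covers the binormal model $H_d=(H_0-a_d)/\sigma_d$ with an arbitrary transformation $H_0$, and more generally polynomial splines in $H_0$ with finitely many knots. The defect is also zero when $r_{\rm an}=L$, which is the typical case among smooth transformations (Section 4.5).

We use the following nondegeneracy conditions.

- (A1) No two of the $WL$ functions $h_{wd}$ agree on an open interval.
- (A2) If $d\ne d'$ and $\beta_d=\beta_{d'}$, then $H_d-H_{d'}$ has no zero.
- (A3) For each $w$, the functions $F_{w1},\dots,F_{wL}$ are linearly independent on $I$.

When $m=1$, (A1) says only that each class has different linear predictors at different patterns. When $\delta=0$, (A3) follows from (A1), as shown after Lemma 2.

## 3 Linear Relations among Normal Distribution Functions

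### 3.1 Analytic Transformations

**Ax's Result**

Let $M$ be the field of meromorphic functions on a connected open subset of $\mathbb C^n$, with partial derivatives $D_1,\dots,D_n$. In this subsection $d$ denotes the Kähler differential of $M$ over $\mathbb C$. Thus the $M$-span of $df_1,\dots,df_k$ has dimension $\operatorname{trdeg}\mathbb C(f_1,\dots,f_k)$, where transcendence degrees are taken over $\mathbb C$.

Each $D_i$ defines a contraction $\iota_i$, with $\iota_i(df)=D_if$, and a Lie derivative $d\iota_i+\iota_id$. A one-form is *invariant* if all these Lie derivatives annihilate it. We use two facts from [16]; for the second, see also [17, Proposition 4].

- (F1) Invariant one-forms that are linearly independent over $\mathbb C$ are linearly independent over $M$.
- (F2) If $c_1,\dots,c_k\in\mathbb C$ are linearly independent over $\mathbb Q$, and $\sum_j c_j\,dy_j/y_j+dv=0$ with $y_j\in M^\times$ and $v\in M$, then every $y_j$ is constant.

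For holomorphic $u$, put $\eta(u)=d(e^u)/e^u-du$. The map $\eta$ is $\mathbb Q$-linear and vanishes on constants. Fact (F2) has the following consequence.

- (F3) If $u_1,\dots,u_q$ are linearly independent over $\mathbb Q$ modulo constants, then $\eta(u_1),\dots,\eta(u_q)$ are linearly independent over $\mathbb C$.

Indeed, suppose $\sum_i b_i\eta(u_i)=0$. Write $b_i=\sum_j n_{ij}c_j$ with integers $n_{ij}$ and $\mathbb Q$-independent $c_j$. By (F2), each $\exp(\sum_i n_{ij}u_i)$ is constant, so all $n_{ij}$ vanish.

**Lemma 1**

Let $h_1,\dots,h_N$ be nonconstant holomorphic functions on a connected open subset of $\mathbb C^n$, with $h_a\ne\pm h_b$ for $a\ne b$. If their Jacobian matrix has generic rank $r$, then

$$\operatorname{trdeg}\mathbb C\big(h_1,\dots,h_N,\Phi(h_1),\dots,\Phi(h_N)\big)\ \ge\ N+r .$$

**Proof:**

Put $y_a=\Phi'(h_a)$ and $z_a=\Phi(h_a)$, and define

$$\eta_a=\eta(-h_a^2/2)=\frac{dy_a}{y_a}+h_a\,dh_a,\qquad \zeta_a=dz_a-y_a\,dh_a-z_a\eta_a .$$

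By the chain rule, every $\iota_i$ annihilates these forms. Direct calculation gives

$$d\eta_a=0,\qquad d\zeta_a=\eta_a\wedge\zeta_a. \tag{2}$$

Hence all $\eta_a$ and $\zeta_a$ are invariant.

Let $q$ be the dimension of the $\mathbb Q$-span of the $h_a^2$ modulo constants, and let $\mathcal E$ be the $\mathbb C$-span of the $\eta_a$. By (F3), $\dim\mathcal E=q$, every $\eta_a$ is nonzero, and $\eta_a=\eta_b$ only if $h_a^2-h_b^2$ is constant. Also $\operatorname{trdeg}\mathbb C(y_1,\dots,y_N)\le q$.

We claim that the $\zeta_a$ are linearly independent over $\mathbb C$ modulo $\mathcal E$. Otherwise, choose a minimal nonempty set $A$ and nonzero constants $c_a$ with $\omega=\sum_{a\in A}c_a\zeta_a\in\mathcal E$. Fix $b\in A$. Since $d\omega=0$, equation (2) gives

$$\sum_{a\in A\setminus\{b\}}c_a(\eta_a-\eta_b)\wedge\zeta_a+\eta_b\wedge\omega=0 .$$

By minimality and (F1), a basis of $\mathcal E$ together with the $\zeta_a$, $a\in A\setminus\{b\}$, is linearly independent over $M$. Therefore $\eta_a=\eta_b$ for all $a\in A$, and $\omega=\kappa\eta_b$ for some $\kappa\in\mathbb C$.

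Write $h=h_b$ and $y=y_b$. For $a\in A$ we now have $h_a^2=h^2+\nu_a$ and $y_a=\lambda_ay$, with constants $\nu_a$ and $\lambda_a$. By hypothesis, $\nu_a\ne0$ for $a\neq b$. Put

$$R=\sum_{a\in A}c_a\lambda_ah_a,\qquad U=\frac1y\Big(\kappa+\sum_{a\in A}c_az_a\Big).$$

The identity $\omega=\kappa\eta_b$ becomes $dU=dR+hU\,dh$. Since $R$ is algebraic over $\mathbb C(h)$, the form $dU$ is a multiple of $dh$. So $U$ is also algebraic over $\mathbb C(h)$, and

$$U'-hU=R',$$

where the prime denotes differentiation with respect to $h$.

Take the normalized trace down to $\mathbb C(h)$, which commutes with this differentiation. For $a\ne b$ the trace of $h_a$ is zero, because $h^2+\nu_a$ is not a square in $\mathbb C(h)$. We obtain a rational function $U_0$ with $U_0'-hU_0=c_b\ne0$. As in Liouville's classical argument, this is impossible. A finite pole of $U_0$ would give a pole on the left, and a nonzero polynomial $U_0$ would give a polynomial of positive degree. This proves the claim.

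By (F1), we have $q+N$ forms that are linearly independent over $M$. They lie in the span of the $dh_a,dy_a,dz_a$. They also lie in the kernel of $(\iota_1,\dots,\iota_n)$, which has rank at least $r$ on that span. Thus the field generated by all $h_a,y_a,z_a$ has transcendence degree at least $q+N+r$. Removing the $y_a$ lowers this by at most $q$. $\square$

### 3.2 Continuous Transformations

Let $H_1^*,\dots,H_{L^*}^*$, with $L^*\ge0$, be further continuous, strictly increasing functions on $I$. Let $\mathcal S$ be a finite set of shifts of the $H_d$ and $H_e^*$ that contains a shift of every $H_d$.

For an open interval $J\subset I$, attach a formal basis vector $[h]$ to each distinct restriction $h|_J$, $h\in\mathcal S$. We call $[h]$ a *symbol*. The space of relations on $J$ is

$$V_J=\Big\{\sum c_h[h]\ :\ c_h\in\mathbb R,\ \ \sum c_h\Phi(h)=0\text{ on }J\Big\}.$$

Call $H_e^*$ *new* on $J$ if it is not a shift of any $H_d$ there.

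**Lemma 2**

Every nonempty open subinterval of $I$ contains a nonempty open interval $J$ such that

$$\dim V_J\le\delta+s,$$

where $s$ is the number of indices $e$ for which $H_e^*$ is new on $J$.

**Proof:**

Let $\Gamma=(H,H^*):I\to\mathbb R^{L+L^*}$. Consider all pairs $(J,S)$ in which $J$ is an open subinterval of the given interval and $S$ is an embedded real analytic submanifold containing $\Gamma(J)$. Choose a pair with $\dim S$ minimal. After shrinking $J$, we may assume that $S$ is a coordinate ball. It has the following property.

$(*)$ An analytic function on $S$ that vanishes on $\Gamma(J)$ vanishes identically.

Suppose $f$ is a counterexample. Take the least order at which some partial derivative of $f$ is nonzero at some point $\Gamma(t_0)$, $t_0\in J$. A derivative $g$ of one order less then vanishes on $\Gamma(J)$ and has nonzero gradient at $\Gamma(t_0)$. Near $t_0$ the curve lies in the manifold $\{g=0\}$, which contradicts minimality.

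Regard the members of $\mathcal S$ as coordinate functions on $S$ plus constants. By $(*)$, their equalities, their polynomial relations and the relations in $V_J$ all extend from the curve to $S$. Let $N$ be the number of symbols. The corresponding $N$ functions on $S$ are distinct. They are nonconstant and no two sum to zero, because all of them increase along the curve.

Let $r$ be the maximal rank of the projection $S\to\mathbb R^L$. By $(*)$, this rank is attained at a point of $\Gamma(J)$. The constant rank theorem then places an arc of $H$ in an analytic submanifold of dimension $r$. Hence $r\ge r_{\rm an}$.

The $N$ functions $h$ generate a field of transcendence degree at most $r_{\rm alg}+s$. The functions $\Phi(h)$ span a space of dimension $N-\dim V_J$. Lemma 1, applied to their holomorphic extensions, gives

$$N+r_{\rm an}\le r_{\rm alg}+s+N-\dim V_J .\qquad\square$$

Taking $L^*=0$ shows that $\delta\ge0$. Under (A1), relations at different patterns involve different symbols. Therefore the independence required in (A3) can fail at no more than $\delta$ patterns.

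## 4 Global Identifiability

### 4.1 Definition

Let $\theta=(\pi_{wd},Q_{wd},H_d,\beta_d)$ be the true parameter. A *competitor* is any parameter $\theta^*$ of model (1) with $L^*\le L$ classes that gives the same distribution at all $W$ patterns. We call $\theta$ *globally identifiable* if every competitor equals $\theta$ after one permutation of the classes, common to all patterns.

All conditions below are imposed on $\theta$ alone. For example, a competitor of a binormal parameter need not be binormal or even differentiable.

### 4.2 Models with Two Tests

**Theorem 1**

The parameter $\theta$ is globally identifiable if the following conditions hold.

- (i) Conditions (A1) and (A3) are satisfied.
- (ii) $k_w=L$ for every $w$.
- (iii) $\gamma>\delta$.

If $\delta=0$ and $W\ge2$, then (i) and (ii) alone determine the unordered list of triples $(\pi_{wd},F_{wd},Q_{wd})$ at every pattern.

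**Proof:**

At each pattern, the tensor $\sum_d\pi_{wd}F_{wd}\otimes Q_{wd}$ has rank $L$. A competitor therefore has $L^*=L$, and its functions $F_{we}^*$ form a basis of the span of the $F_{wd}$. Fix a competitor class $e$. On $I\cup\{\infty\}$,

$$F_{we}^*=\sum_d a_{wd}F_{wd},\qquad\sum_d a_{wd}=1. \tag{3}$$

Apply Lemma 2 with $H_e^*$ as the only further function. The vectors

$$R_w=[h_{we}^*]-\sum_d a_{wd}[h_{wd}]$$

belong to $V_J$.

If $H_e^*$ is new on $J$, then (A1) makes the $R_w$ linearly independent, so $W\le\delta+1$. But (iii) gives $W\ge\delta+2$. Hence $H_e^*$ is not new, and $\dim V_J\le\delta$. Let $C$ be the set of true classes whose transformations are shifts of $H_e^*$ on $J$. Then $|C|\le m$.

Distinct translates of $\Phi$ are linearly independent on every interval, since their derivatives are nonzero multiples of $e^{\mu u}e^{-u^2/2}$ with distinct $\mu$. A nonzero $R_w$ must therefore contain a symbol $[h_{wd}]$ with $d\notin C$. This symbol occurs in no other $R_{w'}$. So the nonzero $R_w$ are linearly independent, and there are at most $\delta$ of them.

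If $R_w=0$, then $(a_{wd})_d$ is the unit vector of some $d\in C$. Equation (3) then gives

$$H_e^*-H_d=x_w(\beta_e^*-\beta_d)\quad\text{on all of }I .$$

Unless $(H_e^*,\beta_e^*)=(H_d,\beta_d)$, the patterns satisfying this equation for a given $d$ lie in a hyperplane. By (iii), $m$ hyperplanes cannot cover all but $\delta$ patterns. Thus $(H_e^*,\beta_e^*)=(H_d,\beta_d)$ for some $d$.

The map $e\mapsto d$ is a bijection, because the $F_{we}^*$ are linearly independent. Condition (A3) now determines each measure $\pi_{wd}Q_{wd}$, and hence $\pi_{wd}$ and $Q_{wd}$.

If $\delta=0$ and $W\ge2$, the same argument gives $R_w=0$ for all $w$ and $e$ without using (iii). This proves the last assertion. $\square$

**More on Conditions (ii) and (iii)**

Theorem 9 of [1] asks that three block diagonal matrices, each with $W$ blocks of $L$ rows, have Kruskal ranks summing to at least $2WL+2$. One block with dependent rows limits the Kruskal rank of its matrix to $L-1$. For $W\ge2$, that hypothesis therefore forces two of the tests to have full row rank at every pattern. These two tests supply (A3) and (ii), and Theorem 1 does not use the third. When $\delta=0$ and $m=1$, condition (iii) is the usual full rank condition on the design.

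When $m>1$, full rank is not enough. Take $x\in\{0,1\}$, equal prevalences, and normal tests with unit variance. The class means $(x,\,2+x)$ and $(3x,\,2-x)$ give the same distribution for any number of tests. A condition that excludes this relabeling is thus also needed in [1].

### 4.3 Models with Pooled Ranks or a Single Test

We now allow $Y$ to be weakly informative or absent.

**Theorem 2**

Suppose that the following conditions hold.

- (i) Conditions (A1) and (A2) are satisfied.
- (ii) $k_1+\dots+k_W\ge L+\delta+1$.
- (iii) $\gamma>2\delta$.

Then every competitor has $L$ classes and, up to a permutation, the same pairs $(H_d,\beta_d)$ as $\theta$. If (A3) also holds, in particular if $\delta=0$, then $\theta$ is globally identifiable.

**Proof:**

Fix a competitor and an open subinterval of $I$. Apply Lemma 2 to all the functions $h_{wd}$ and $h_{we}^*$, obtaining $J$ and $s$. For each bounded measurable function $f$ of $Y$, the vector

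$$R_w(f)=\sum_d\pi_{wd}Q_{wd}(f)[h_{wd}]-\sum_e\pi_{we}^*Q_{we}^*(f)[h_{we}^*]$$

belongs to $V_J$. Here $Q(f)=\int f\,dQ$.

*Step 1: no transformation is new.* Suppose $s\ge1$, and put $l_w=\min(k_w,s)$. Choose an $l_w$-dimensional space $\mathcal F_w$ of functions such that each nonzero $f\in\mathcal F_w$ has $Q_{wd}(f)=0$ for at most $l_w-1$ classes.

Such a space exists. Take a finite-dimensional space of bounded functions that separates the span of the $Q_{wd}$. For each set of $l_w$ classes, $\det(Q_{wd}(f_i))$ is a nonzero polynomial in $f_1,\dots,f_{l_w}$ from this space. Choose the $f_i$ outside the zeros of these finitely many polynomials.

We claim that $(f_w)\mapsto\sum_wR_w(f_w)$ is injective on $\bigoplus_w\mathcal F_w$. Let $A=\{w:f_w\ne0\}$ be nonempty. By (A1), the true classes contribute at least $|A|(L-s+1)$ distinct symbols with nonzero coefficients. Only competitor classes that are not new can cancel them. Those classes contribute at most $|A|(L-s)$ symbols, so the sum is nonzero.

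Lemma 2 now gives

$$\sum_w\min(k_w,s)-s\le\delta .$$

The left side is concave in $s$. At $s=1$ it equals $W-1$, which exceeds $\delta$ by (iii). At $s=L$ it exceeds $\delta$ by (ii). This is a contradiction. Hence $s=0$ and $\dim V_J\le\delta$.

*Step 2: few patterns are exceptional.* Let $B$ be the set of patterns $w$ at which some true symbol $[h_{wd}]$ is missing from the competitor's symbols at $w$. We show that $|B|\le2\delta$. Put

$$\Lambda=\Big\{\lambda\in\mathbb R^B:\ \sum_{w\in B}\lambda_wR_w(1)=0\Big\}.$$

Suppose $\Lambda\ne0$, and let $A$ be the union of the supports of its members. Some member has support exactly $A$. All $L|A|$ true symbols over $A$ must cancel in its sum. The competitor has at most $L|A|$ terms over $A$, so these terms carry exactly the true symbols over $A$, each once.

For $w\in A$, a true symbol $[h_{wd}]$ that is missing at $w$ therefore equals $[h_{w'e}^*]$ for a unique pair $(w',e)$ with $w'\in A$, and $w'\neq w$. Every $\lambda\in\Lambda$ satisfies

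$$\lambda_w\pi_{wd}=\lambda_{w'}\pi_{w'e}^* .$$

Join $w$ to $w'$. The resulting graph on $A$ has no isolated vertex, and $\lambda$ is determined by one value on each connected component. Thus $\dim\Lambda\le|B|/2$, which also holds if $\Lambda=0$. Consequently

$$|B|/2\le|B|-\dim\Lambda\le\dim V_J\le\delta .$$

*Step 3: matching across patterns.* By (iii), some pattern lies outside $B$. At any such pattern, the $L$ distinct true symbols occur among the $L^*$ competitor symbols. So $L^*=L$ and the two lists coincide. In particular, for a given $d$, at most $m$ of the $H_e^*$ are shifts of $H_d$ on $J$.

Each $w\notin B$ satisfies $H_e^*-H_d=x_w(\beta_e^*-\beta_d)$ on $J$ for one of these $e$. By (iii), $m$ hyperplanes cannot cover the patterns outside $B$. Hence some $e$ has $\beta_e^*=\beta_d$ and $H_e^*=H_d$ on $J$. By (A1), the map $d\mapsto e$ is a permutation.

*Step 4: matching across test values.* For each permutation $\sigma$, let

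$$I_\sigma=\{t\in I:\ (H_{\sigma(d)}^*(t),\beta_{\sigma(d)}^*)=(H_d(t),\beta_d)\text{ for all }d\}.$$

These finitely many sets are closed in $I$. Their union is dense, because the initial subinterval was arbitrary, so it equals $I$. They are pairwise disjoint by (A2). Since $I$ is connected, one of them is all of $I$.

This identifies the pairs $(H_d,\beta_d)$. Condition (A3) then determines the measures $\pi_{wd}Q_{wd}$. $\square$

For a scalar covariate and $m=1$ we have $\gamma=W-1$. The two theorems then take the following form.

**Corollary 1**

Suppose $p=m=1$, the slopes $\beta_d$ are nonzero and distinct, and (A3) holds. Then $\theta$ is globally identifiable in each of these cases.

- (i) Only $T$ is observed and $W\ge L+\delta+1$.
- (ii) A second test has $k_w=L$ for all $w$, and $W\ge\delta+2$. $\square$

Thus, whatever the defect, one test needs at most $2L$ covariate values and two tests need at most $L+1$. When $\delta=0$, one test needs $L+1$ values and two tests need only a binary covariate, for any number of classes.

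Theorem 2 can also be applied to one margin at a time, which removes conditional independence altogether.

**Corollary 2**

Let $T_1,\dots,T_K$ have arbitrary dependence within classes. Suppose each margin follows model (1) with $Y$ absent and satisfies (A3) and the conditions of Theorem 2. If the vectors $(\pi_{wd})_{w\le W}$ differ between classes, then the prevalences and the class distributions of every test are determined up to one common permutation.

**Proof:**

Theorem 2 identifies each margin. The prevalence vectors match the labels between margins. $\square$

### 4.4 Sharpness of the Bounds

**Theorem 3**

Let $L\ge2$, $0\le\delta\le L-1$ and $p=1$. Let $I$ be bounded and let $x_1,\dots,x_W$ be any distinct numbers. In each case below there is a parameter with defect $\delta$ and $m=1$ that satisfies (A1)–(A3) and is not globally identifiable.

- (i) The Kruskal ranks are any prescribed $k_w\in\{1,\dots,L\}$ with $\sum_wk_w=L+\delta$.
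- (ii) $W=\delta+1$ and $k_w=L$ for every $w$.

**Proof:**

In case (i), put $s=L$ and $l_w=k_w$. In case (ii), put $s=1$ and $l_w=1$. In both cases $l_w\le s$ and $n:=\sum_wl_w=s+\delta$.

We construct $H_1,\dots,H_{L+s}$ satisfying $l_w$ relations at pattern $w$. The first $L$ functions will be the true transformations. Call an index $j$ *free* if $j\le\delta$ or $j>L$. There are $n$ free indices.

*Choice of coefficients.* Choose $v\in\mathbb R^{L+s}$ with distinct entries, the smallest and largest being among the first $L$. Choose $b$ with distinct entries so that $\mathbf 1,v,b$ are linearly independent. Scale $b$ down until the entries of each $a_w=v-x_wb$ are ordered as those of $v$. Let

$$C_w=\{c\in\mathbb R^{L+s}:\ c\cdot\mathbf 1=c\cdot a_w=0\}.$$

The vectors that are positive in the first $L$ coordinates and negative in the others form an open cone in $C_w$. This cone is nonempty, because an average of the last $s$ entries of $a_w$ lies strictly between two of the first $L$.

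We choose $l_w$ rows $c^{wi}$ from this cone for each $w$, with two properties:

- (a) Every $l_w\times l_w$ minor of the rows at pattern $w$ is nonzero.
- (b) The $n\times n$ matrix formed by all rows and the free columns is invertible.

It suffices to show that each determinant involved is a nonzero polynomial on $\prod_w C_w^{l_w}$. The projection of $C_w$ that omits at least two coordinates is onto, since the entries of $a_w$ are distinct. This settles (a), and it settles (b) when $\delta\le L-2$.

If $\delta=L-1$, then $W\ge2$ and the $C_w$ project onto distinct hyperplanes of $\mathbb R^n$. Order the rows so that the first and last belong to different patterns. Choose the first outside the hyperplane of the last. The next $n-2$ rows can be chosen independently, since each hyperplane has dimension $n-1$. The span of these $n-1$ rows differs from the last hyperplane, so the last row can complete a basis. This settles (b).

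Rescale each row so that its positive entries sum to one.

*Choice of transformations.* Put $\beta_j=1+\varepsilon b_j$ for all $j$. For indices that are not free, put $H_j(t)=(1+\varepsilon^2j)t+\varepsilon v_j$. Determine the free functions from the $n$ equations

$$\sum_{j=1}^{L+s}c_j^{wi}\,\Phi\big(H_j(t)-x_w\beta_j\big)=0. \tag{4}$$

At $\varepsilon=0$, the functions $H_j(t)=t$ solve (4), and the Jacobian is invertible by (b). Apply the implicit function theorem along the compact closure of $I$. For small $\varepsilon$ it gives analytic solutions with $H_j'>0$.

Differentiating (4) at $\varepsilon=0$ and using $c^{wi}\cdot a_w=0$ gives $H_j=t+\varepsilon v_j+O(\varepsilon^2)$. Hence

$$H_j-x_w\beta_j=t-x_w+\varepsilon a_{wj}+O(\varepsilon^2).$$

For small $\varepsilon>0$ these $W(L+s)$ functions are distinct, so (4) consists of $n$ independent relations.

*Verification of the conditions.* Let $\tau$ be the transcendence degree of the field generated by the $H_j$. By construction $\tau\le n+1$. Lemma 1 shows that the space of all relations has dimension at most $\tau-1$. Therefore $t$ and the $n$ free functions are algebraically independent, and (4) spans all relations.

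It follows that $m=1$, $r_{\rm alg}=\delta+1$ and $r_{\rm an}=1$. Condition (A1) holds because the functions are distinct and analytic, and (A2) holds because the slopes are distinct. By (a) and $l_w\le s$, every nonzero combination of the relations (4) involves an index $j>L$. This gives (A3).

*The competitors.* In case (i), let $Y$ take the values $1,\dots,k_w$ at pattern $w$, and set

$$\pi_{wd}Q_{wd}(\{i\})=c_d^{wi}/k_w,\qquad \pi_{we}^*Q_{we}^*(\{i\})=-c_{L+e}^{wi}/k_w .$$

Give competitor class $e$ the pair $(H_{L+e},\beta_{L+e})$. The two distributions agree by (4), and the Kruskal ranks equal $k_w$ by (a).

In case (ii), equation (4) reads $F_w^*=\sum_d p_{wd}F_{wd}$. Here $F_w^*$ comes from $(H_{L+1},\beta_{L+1})$, and the $p_{wd}>0$ sum to one. Let $\Delta_d$ be the point mass of $Y$ at $d$. Then

$$F_{w1}\otimes p_{w1}\Delta_1+\sum_{d\ge2}F_{wd}\otimes(\Delta_d+p_{wd}\Delta_1)
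=F_w^*\otimes\Delta_1+\sum_{d\ge2}F_{wd}\otimes\Delta_d. \tag{5}$$

After division by $L$, the left side is a parameter with $k_w=L$ and the right side is a different competitor. $\square$

Hence neither bound in Corollary 1 can be lowered. The mass beyond the detection limits in these examples can be made arbitrarily small by enlarging $I$.

### 4.5 Models with Other Error Distributions

Normality cannot simply be dropped from Theorem 1. Consider logistic errors, and write $y=e^{-t}$ and $S_a=a/(a+y)$. Give two classes the distributions $(S_1,S_3)$ at one pattern and $(S_2,S_4)$ at another. Then $\delta=0$, and (A1) and (A3) hold. The mixtures

$$F_1^*=0.9\,S_1+0.1\,S_3,\qquad F_2^*=0.4\,S_2+0.6\,S_4$$

satisfy

$$3\,\frac{1-F_1^*}{F_1^*}=8\,\frac{1-F_2^*}{F_2^*}=\frac{5y^2+14y}{2y+5}.$$

Their odds are proportional, so they form a class of the logistic transformation model. By (5), the last assertion of Theorem 1 fails for logistic errors.

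For analytic error distributions, such a failure requires an analytic relation among the transformations.

**Theorem 4**

In model (1), let $F_{wd}=G_d(H_d-x_w\beta_d)$, where each $G_d$ is a real analytic distribution function with positive density $g_d$ on $\mathbb R$. Competitors may use any error distributions of this kind. Suppose the following conditions hold.

- (i) $W\ge2$, and for each $d$ the numbers $x_w\beta_d$ are distinct.
- (ii) $k_w=L$ for every $w$.
- (iii) $r_{\rm an}=L$.

Then all $\pi_{wd}$, $F_{wd}$ and $Q_{wd}$ are determined up to one permutation of the classes.

**Proof:**

By (iii) and the argument for $(*)$, an analytic function on a ball in $\mathbb R^L$ that vanishes on an arc of $H$ vanishes identically. This gives (A3), and hence (3) for each competitor class $e$.

Fix $e$ and $w\ne w'$. Then $F_{w'e}^*=\psi(F_{we}^*)$, where $\psi(z)=G_e^*\big((G_e^*)^{-1}(z)+c\big)$ for a constant $c$. The function $\psi$ is analytic on $(0,1)$, with limits $0$ and $1$ at the endpoints. It follows that

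$$\psi\Big(\sum_d a_{wd}G_d(u_d-x_w\beta_d)\Big)=\sum_d a_{w'd}G_d(u_d-x_{w'}\beta_d) \tag{6}$$

for all $u$ in some ball.

Suppose two coefficients $a_{wd}$ and $a_{wd'}$ are nonzero. The mixed derivative of (6) in $u_d$ and $u_{d'}$ gives $\psi''=0$ on an interval, so $\psi$ is the identity. Differentiating in $u_d$ and continuing analytically gives

$$a_{wd}\,g_d(z-x_w\beta_d)=a_{w'd}\,g_d(z-x_{w'}\beta_d)\quad\text{for all real }z.$$

Integration shows that $a_{wd}=a_{w'd}$. By (i), $g_d$ is then periodic, which is impossible for a density.

So each $(a_{wd})_d$ is a unit vector. The two sides of (6) must depend on the same variable, so it is the same unit vector at every pattern. Each competitor class therefore coincides with one true class at all patterns. Linear independence finishes the proof as in Theorem 1. $\square$

For $L\ge2$, condition (iii) fails only on a meagre set of smooth transformations with positive derivatives, in the $C^\infty$ topology. Indeed, failure means that some $H_d$ equals $\chi(H_{-d})$ on a closed interval with rational endpoints, where $H_{-d}$ lists the other transformations. We may take $\chi$ holomorphic and bounded by an integer on a polydisc with rational center and radius, with the values of $H_{-d}$ in the closed polydisc of half that radius.

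There are countably many choices of these data, and each defines a closed set by Montel's theorem. Each such set has empty interior. For fixed $H_{-d}$ the functions $\chi(H_{-d})$ form a compact family, which cannot contain all small smooth perturbations of $H_d$ on the interval.

## 5 Summary

For the transformation mixture model of [1] with one normal-error test, we replaced the three-test Kruskal condition by a condition that adds ranks across covariate patterns. The prevalences and all other tests may depend on the covariates arbitrarily. With a scalar covariate and under the conditions of Corollary 1, the exact number of patterns needed to guarantee identifiability at defect $\delta$ is $L+\delta+1$ for one test and $\delta+2$ for two. The single-test result also identifies error rates when tests are conditionally dependent.

The results have three limits. First, the covariates must move every class, as expressed by (A1). Second, for non-normal errors we removed the third test only when the error distributions are analytic and the transformations satisfy no analytic relation; the logistic example shows that some restriction is needed. Third, the examples in Theorem 3 have detection limits. Theorems 1, 2 and 4 hold with or without such limits, but we do not know whether fully observed tails can lower the thresholds.
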